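# Dynamical Triangular Optimal Transport through Renormalized Flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kerrigan, Migliorini and Smyth proved a Benamou–Brenier theorem for conditional optimal transport between measures on a product of two Hilbert spaces whose first marginals agree. We extend it to conditioning variables that move, and to any totally ordered family of linear observations of a separable Banach space. The resulting formula covers the conditional Wasserstein distance and the bicausal Wasserstein distance in discrete and continuous time, for all $1\le p<\infty$ and without regularity assumptions on the endpoints. The continuity equation must be understood in a renormalized sense, which adds no condition in the original setting. When $p>1$ and the space of velocities has the Radon–Nikodým property, this equation characterizes the absolutely continuous curves. We show that renormalization and both of these hypotheses are necessary.

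## 1 Introduction

Triangular maps $(y,u)\mapsto(T_Y(y),T_U(y,u))$ are a standard tool for sampling from conditional distributions. Flow-based models produce such maps by integrating a vector field of the same shape. With more blocks, this shape describes autoregressive models, and with a continuum of blocks it describes non-anticipating deformations of a stochastic process. In each case one would like to know the least kinetic energy needed to carry one law to another.

Kerrigan et al. (2024) answered this question for a single conditioning variable that is held fixed. Let $Y,U$ be separable Hilbert spaces, let $1<p<\infty$, and let $\eta,\nu\in\mathcal P_p(Y\times U)$ have the same $Y$-marginal $\mu$. Their conditional version of the theorem of Benamou and Brenier (2000) states that
$$\int_Y W_p^p(\eta^y,\nu^y)\,d\mu(y)=\min\int_0^1\|v_t\|_{L^p(\gamma_t)}^p\,dt. \tag{1}$$
The minimum is over solutions of $\partial_t\gamma_t+\operatorname{div}(v_t\gamma_t)=0$ from $\eta$ to $\nu$ with $v_t=(0,v_t^U)$. They also characterize absolutely continuous curves by this equation.

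Their proof splits the equation into one equation for each $y$, and so relies on $y$ standing still. When $y$ moves, the natural replacement for the left side of (1) is the bicausal, or adapted, Wasserstein distance, and both halves of the argument fail. A rough triangular field can merge fibers and separate them differently, so its energy does not control that distance. Moreover, fibers can collide under displacement interpolation, so geodesics need not exist. We resolve both difficulties, with the following contributions.

1. In Section 4, we attach a Wasserstein space to any chain of linear observations of a separable Banach space. We prove that it is always a length space (Theorem 1).
2. In Section 5, we introduce the renormalized continuity equation. We use it to characterize absolutely continuous curves (Theorems 2 and 3) and to prove a Benamou–Brenier formula for every chain (Theorem 4). Formula (1) is the case of a chain with one element.
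3. In Section 6, we show that these results are sharp. In particular, without renormalization the triangular constraints on the moving variables have no effect on the least energy (Theorem 5).

## 2 Related Work

**Conditional Optimal Transport.** Dynamics with a fixed conditioning marginal are also studied by Peszek and Poyato (2023), Barboni et al. (2024), Chemseddine et al. (2025), and Bonnet-Weill and Pouradier Duteil (2025). Baptista et al. (2025) obtain the triangular velocity field of the Knothe–Rosenblatt map as a limit of weighted Benamou–Brenier problems.

**Adapted Optimal Transport.** For bicausal distances, see Pflug and Pichler (2012), Backhoff et al. (2017) and Lassalle (2018). With finitely many stages, Bartl et al. (2021) show that the completion of the space of laws consists of processes carrying an additional filtration, and that this completion is geodesic. Bartl et al. (2025) treat a relaxed distance in continuous time. The idea of storing a filtration in a small perturbation of a process comes from this literature. We need to do so along a whole Lipschitz path.

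The closest result to ours is due to Acciaio et al. (2025). For finitely many stages, they represent absolutely continuous curves in the completion by flows of random variables on a filtered probability space, and deduce a Lagrangian energy formula. Our proof of Theorem 2 begins with a representation of this kind, which goes back to Lisini (2007). Our formula is Eulerian, involves only laws and vector fields on the original space, and allows infinitely many stages.

**Renormalization and Superposition.** Renormalized solutions originate with DiPerna and Lions (1989). Our test expressions are differentiable versions of the adapted functions of Hoover and Keisler (1984). Pinzi and Savaré (2025) prove a Benamou–Brenier formula on $\mathcal P_p(\mathcal P_p(\mathbb R^d))$ with nonlocal vector fields, and name further iteration and filtered processes as future work. Following them and Lacker et al. (2023), we apply the superposition principle of Ambrosio and Trevisan (2014) to laws of random measures. The measurable selection that follows this step is also modeled on Pinzi and Savaré.

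## 3 Background and Notation

Throughout, $X$ is a separable real Banach space and $1\le p<\infty$. The set $\mathcal P(X)$ of Borel probability measures carries the narrow topology. The subset $\mathcal P_p(X)$ of measures with finite $p$th moment carries the Wasserstein distance $W_p$. Random variables and $\sigma$-algebras are compared up to null sets.

**Definition 1 (Chain of Observations).** A *chain* is a set of *stages* $A\subseteq[0,\infty)$ containing $0$, together with closed subspaces $N_a\subseteq X$ that decrease strictly in $a\in A$. The *observation* at stage $a$ is the quotient map $\pi_a:X\to X/N_a$. We write $A_+=A\setminus\{0\}$.

Every totally ordered family of closed subspaces with a largest member $N_0$ can be indexed in this way. Indeed, take a countable base $(O_k)$ of $X$ and label $N$ by the sum of $2^{-k}$ over those $O_k$ that meet $N_0$ and miss $N$.

The observation $\pi_0$ will be held fixed, while the later ones may move. If $N_0=X$, nothing is fixed. The main examples are these.

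- *Conditional transport.* Take $X=Y\times U$, $A=\{0\}$ and $N_0=\{0\}\times U$.
- *Moving conditions.* Take $X=X_1\times\dots\times X_n$, or a sequence space such as $\ell^2$. Let $N_k$ consist of the vectors whose first $k$ blocks vanish.
- *Continuous time.* Take $X=L^2([0,1];\mathbb R^d)$, or the continuous paths starting at $0$ with the supremum norm. Let $N_a$ consist of the paths vanishing on $[0,a]$.

For $\gamma\in\mathcal P(X)$, let $\gamma^{a,x}\in\mathcal P(X)$ be its conditional law given $\pi_a=\pi_ax$. We use a version that is jointly Borel in $(\gamma,x)$. To obtain it, fix refining finite partitions of $X/N_a$ that generate the Borel sets, and condition $\gamma$ on the cell containing $\pi_ax$. Take the narrow limit if it exists, and $\delta_0$ otherwise. By martingale convergence this is a disintegration of every $\gamma$.

### 3.1 Static Triangular Optimal Transport

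**Definition 2 (Triangular Families).** A random element $Z$ of $X$ is *compatible* with a filtration $(\mathcal G_a)_{a\in A_+}$ if, for every $a\in A_+$, the variable $\pi_aZ$ is $\mathcal G_a$-measurable and $Z$ is conditionally independent of $\mathcal G_a$ given $\pi_aZ$. A family $(Z_i)$ is *triangular* if $\pi_0Z_i$ does not depend on $i$ and all $Z_i$ are compatible with one filtration.

The filtration can always be reduced to $\sigma(\pi_aZ_j:j)$. For a finite family with laws $\gamma_i$, compatibility at stage $a$ then reads
$$\mathbb E\Big[\chi\big((\pi_aZ_j)_j\big)\Big(\varphi(Z_i)-\int\varphi\,d\gamma_i^{a,Z_i}\Big)\Big]=0 \tag{2}$$
for all $i$ and all bounded continuous $\chi,\varphi$. A fixed countable collection of $\chi,\varphi$ suffices.

Let $\Pi_A(\eta,\nu)$ be the set of laws of triangular pairs with marginals $\eta,\nu$. In the first example these are the triangular couplings of Kerrigan et al. (2024). In the other two they are the bicausal couplings for the canonical filtration.

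## 4 Triangular Wasserstein Space

**Definition 3 (Triangular $p$-Wasserstein Distance).** For $\mu\in\mathcal P(X/N_0)$, let $\mathcal P_p^\mu(X)=\{\gamma\in\mathcal P_p(X):(\pi_0)_\#\gamma=\mu\}$. For $\eta,\nu$ in this set, define
$$W_p^A(\eta,\nu)^p=\inf_{\kappa\in\Pi_A(\eta,\nu)}\int\|x_1-x_0\|^p\,d\kappa .$$

**Proposition 1 (Basic Properties of $W_p^A$).**

(a) The infimum is finite and attained.

(b) $W_p^A$ is a metric on $\mathcal P_p^\mu(X)$, and $W_p\le W_p^A$.

(c) $W_p^A$ is the supremum of $W_p^{B\cup\{0\}}$ over finite sets $B\subseteq A_+$.

**Example: Gaussian Measures.** Let $X=N_0=\mathbb R^2$ with the Euclidean norm, $A=\{0,1\}$ and $N_1=\{0\}\times\mathbb R$. Then $(W_2^A)^2$ is the minimum of $\mathbb E[|y_0-y_1|^2+W_2^2(\eta^{y_0},\nu^{y_1})]$ over couplings of the first marginals (Backhoff et al., 2017). Let $\eta=\mathcal N(0,I)$, and let $\nu$ be a centered Gaussian with standard deviations $\sigma>0$ and $1$ and correlation $\rho$. With $s=\sqrt{1-\rho^2}$,
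$$W_2^A(\eta,\nu)^2=3+\sigma^2-2(\sigma+s),\qquad W_2(\eta,\nu)^2=3+\sigma^2-2\sqrt{(\sigma+s)^2+\rho^2}.$$
The two distances differ whenever $\rho\neq0$. Formula (1) applies only when $\sigma=1$.

**Example: Colliding Fibers.** For the same chain and $p>1$, let
$$\eta=\tfrac12(\delta_{(0,0)}+\delta_{(1,2)}),\qquad \nu=\tfrac12(\delta_{(1,0)}+\delta_{(0,2)}).$$
Every coupling is triangular, and the horizontal matching is the unique optimal one. Hence $W_p^A(\eta,\nu)=W_p(\eta,\nu)=1$. A midpoint for $W_p^A$ would be a midpoint for $W_p$, and so would equal $m=\frac12(\delta_{(1/2,0)}+\delta_{(1/2,2)})$. But $\Pi_A(\eta,m)$ contains only the product coupling, so $W_p^A(\eta,m)>1/2$. Thus no midpoint exists.

**Triangular Wasserstein Space as a Length Space.** The familiar obstruction in the last example can be avoided at arbitrarily small cost, even when the moving variable is one-dimensional.

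**Theorem 1 ($\mathcal P_p^\mu(X)$ is a Length Space).** For every chain, all $\eta,\nu\in\mathcal P_p^\mu(X)$ and every $\varepsilon>0$, there is a curve $(\gamma_t)_{t\in[0,1]}$ in $\mathcal P_p^\mu(X)$ from $\eta$ to $\nu$ with
$$W_p^A(\gamma_s,\gamma_t)\le|t-s|\,\big(W_p^A(\eta,\nu)+\varepsilon\big).$$

We perturb the linear interpolant so that, at every intermediate time, each observation determines the corresponding observations of both endpoints. Distinct fibers then never merge.

## 5 Triangular Benamou–Brenier Theorem

We consider pairs $(\gamma_t,v_t)_{t\in[0,1]}$ in which $\gamma_t\in\mathcal P(X)$ is narrowly continuous, $v:[0,1]\times X\to X$ is Borel, and $\int_0^1\|v_t\|_{L^1(\gamma_t)}dt<\infty$. The field is *triangular* if for each $a\in A$ there is a Borel field $v^a$ on $[0,1]\times X/N_a$, with $v^0=0$, such that
$$\pi_av_t(x)=v^a_t(\pi_ax)\qquad d\gamma_t\,dt\text{-almost everywhere.}$$

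**Continuity Equation.** A *cylinder function* has the form $\varphi=\psi(\ell_1,\dots,\ell_d)$, where $\ell_i\in X^*$ and $\psi\in C^1(\mathbb R^d)$ is bounded with bounded gradient. An *expression* is built from cylinder functions using finitely many products and symbols $\mathsf E_a$, $a\in A_+$. Its *rank* is the greatest depth to which these symbols are nested.

Given $\gamma\in\mathcal P(X)$ and $v\in L^1(\gamma;X)$, we define functions $f[\gamma]$ and $Df[\gamma,v]$ on $X$ recursively:
$$\begin{aligned}
\varphi[\gamma]&=\varphi, & D\varphi[\gamma,v]&=d\varphi(v),\\
(ff')[\gamma]&=f[\gamma]\,f'[\gamma], & D(ff')[\gamma,v]&=f[\gamma]\,Df'[\gamma,v]+f'[\gamma]\,Df[\gamma,v],\\
(\mathsf E_af)[\gamma](x)&=\int f[\gamma]\,d\gamma^{a,x}, & D(\mathsf E_af)[\gamma,v](x)&=\int Df[\gamma,v]\,d\gamma^{a,x}.
\end{aligned}$$
Write $\langle f\rangle_\gamma$ and $\langle Df\rangle_{\gamma,v}$ for their integrals against $\gamma$. Integrals that do not converge absolutely are set to zero. By induction, $|f[\gamma]|\le C_f$ and $\|Df[\gamma,v]\|_{L^1(\gamma)}\le C_f\|v\|_{L^1(\gamma)}$. Likewise, $f[\gamma](x)$ and $Df[\gamma,v_t](x)$ are jointly Borel in $(t,\gamma,x)$.

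**Definition 4 (Renormalized Solutions).** A pair $(\gamma_t,v_t)$ is a *solution of rank $r$* if
$$\langle f\rangle_{\gamma_t}-\langle f\rangle_{\gamma_0}=\int_0^t\langle Df\rangle_{\gamma_s,v_s}\,ds \tag{3}$$
for all $t\in[0,1]$ and all expressions $f$ of rank at most $r$. It is a *renormalized solution* if it is a solution of every rank.

Solutions of rank $0$ are the usual distributional solutions. If $A=\{0\}$, every expression has rank $0$, so the two notions coincide.

To see the reason for the name, take $v=(v^Y(y),v^U(y,u))$ and let $\mu_t$ be the first marginal of $\gamma_t$. The conditional mean $g_t(y)=\int\varphi(u)\,d\gamma_t^y(u)$ satisfies $\partial_t(g\mu)+\operatorname{div}(v^Yg\mu)=h\mu$, where $h_t(y)=\int d\varphi(v_t^U)\,d\gamma_t^y$. Equation (3) for $f=\chi(y)(\mathsf E_1\varphi)^k$ is the chain rule
$$\partial_t(g^k\mu)+\operatorname{div}(v^Yg^k\mu)=kg^{k-1}h\mu .$$

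The next lemma is our source of solutions.

**Lemma 1 (Compatible Particles Give Renormalized Solutions).** Let $Z_t=Z_0+\int_0^tV_s\,ds$, where $V$ is a jointly measurable $N_0$-valued process with $\int_0^1\mathbb E\|V_t\|\,dt<\infty$. Let $\gamma_t$ be the law of $Z_t$, and let $v_t(Z_t)=\mathbb E[V_t\mid Z_t]$. Suppose that all $Z_t$ with $0<t<1$ are compatible with one filtration.

(a) The pair $(\gamma_t,v_t)$ is a distributional solution, $v$ is triangular, and $\|v_t\|_{L^p(\gamma_t)}\le\|V_t\|_{L^p}$ for almost every $t$.

(b) If $Z_0$ and $Z_1$ are also compatible with that filtration, the solution is renormalized.

For instance, suppose that $Z_t$ follows a bounded triangular field and each $v^a$ is Lipschitz in space, uniformly in time. Then $\pi_aZ_t$ and $\pi_aZ_0$ determine each other, so the solution is renormalized.

**Absolutely Continuous Curves.** We write $|\gamma'|(t)$ for the metric derivative with respect to $W_p^A$ (Ambrosio et al., 2005, Chapter 1). The Radon–Nikodým property, recalled in Appendix A, holds in every reflexive space.

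**Theorem 2 (Velocities of Absolutely Continuous Curves).** Let $1<p<\infty$, and suppose that $N_0$ has the Radon–Nikodým property. For every absolutely continuous curve $(\gamma_t)$ in $(\mathcal P_p^\mu(X),W_p^A)$, there is a Borel field $v$ such that

(a) $v$ is triangular;

(b) $\|v_t\|_{L^p(\gamma_t)}\le|\gamma'|(t)$ for almost every $t$;

(c) $(\gamma_t,v_t)$ is a renormalized solution.

The converse needs neither hypothesis. We prove it by following the conditional laws at the first moving stage along random trajectories, and then using induction on the number of stages.

**Theorem 3 (Renormalized Solutions are Absolutely Continuous).** Let $(\gamma_t,v_t)$ be a renormalized solution with $v$ triangular, $\gamma_0\in\mathcal P_p^\mu(X)$ and $\int_0^1\|v_t\|_{L^p(\gamma_t)}dt<\infty$. Then $\gamma_t\in\mathcal P_p^\mu(X)$ for all $t$, and
$$W_p^A(\gamma_s,\gamma_t)\le\int_s^t\|v_r\|_{L^p(\gamma_r)}\,dr\qquad(s\le t).$$

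In particular, equality holds in Theorem 2(b). Our main result follows from Theorem 3 and the construction behind Theorem 1.

**Theorem 4 (Triangular Benamou–Brenier).** Let $X$ be any separable Banach space with any chain, and let $1\le p<\infty$. For all $\eta,\nu\in\mathcal P_p^\mu(X)$,
$$W_p^A(\eta,\nu)^p=\inf\left\{\int_0^1\|v_t\|^p_{L^p(\gamma_t)}\,dt\ \middle|\ (\gamma_t,v_t)\text{ renormalized},\ v\text{ triangular},\ \gamma_0=\eta,\ \gamma_1=\nu\right\}.$$
The infimum is attained when $A=\{0\}$. It need not be attained otherwise.

When $N_0=X$, the endpoints are arbitrary elements of $\mathcal P_p(X)$. When $A=\{0\}$, we recover (1) and extend it to Banach spaces and to $p=1$.

## 6 Sharpness

One might hope to use the ordinary continuity equation in Theorem 4, or at least expressions up to some universal rank. Neither is possible.

**Theorem 5 (Renormalization is Necessary).**

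(a) For every chain and all $\eta,\nu\in\mathcal P_p^\mu(X)$, replacing renormalized solutions by distributional ones changes the infimum in Theorem 4 to $W_p^{\{0\}}(\eta,\nu)^p$.

(b) For every $r$, there are a finite chain in a Euclidean space, a measure $\mu$ and a constant $c>0$ with the following property. There are compactly supported solutions of rank $r$ in $\mathcal P_p^\mu(X)$, with triangular velocities of arbitrarily small essential supremum, for which $W_1^A(\gamma_0,\gamma_1)\ge c$.

For the Gaussians of Section 4, part (a) says that the ordinary equation yields $W_2$ in place of $W_2^A$.

**Proposition 2 (The Hypotheses of Theorem 2).** Take any chain with $N_0\ne\{0\}$, and let $\mu=\delta_0$. The conclusion of Theorem 2 fails if $p=1$, or if $N_0$ lacks the Radon–Nikodým property.

## 7 Conclusion

The conditional Benamou–Brenier theorem extends from one fixed conditioning variable to any chain of moving ones. The additional requirement is that conditional expectations obey the chain rule along the flow. Under the hypotheses of Theorem 2, this requirement describes exactly the curves that are absolutely continuous in the adapted sense.

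**Limitations.** Our nearly optimal fields are only Borel, and we do not claim that smooth fields achieve the same infimum. The observations must be linear and totally ordered. In continuous time we treat exact bicausality for the canonical filtration, without right-continuous augmentation.

## A Cited Results

**(F1) Superposition** (Ambrosio and Trevisan, 2014, Theorem 7.1). Let $(\hat\rho_t)_{t\in[0,1]}$ be narrowly continuous in $\mathcal P(\mathbb R^{\mathbb N})$. Let $k_j(t,w)$, $j\in\mathbb N$, be Borel and integrable against $d\hat\rho_t\,dt$. Suppose that
$$\frac{d}{dt}\int\Psi\,d\hat\rho_t=\int\sum_jk_j\,\partial_j\Psi\,d\hat\rho_t$$
distributionally, for every $C_b^1$ function $\Psi$ of finitely many coordinates. Then some law on $C([0,1];\mathbb R^{\mathbb N})$ has time marginals $\hat\rho_t$ and is concentrated on paths with $w_j(t)=w_j(0)+\int_0^tk_j(s,w(s))\,ds$ for all $j,t$.

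**(F2) Measurability** (Kechris, 1995, Theorems 15.1 and 18.1). An injective Borel map between standard Borel spaces has Borel image and Borel inverse. A Borel subset of a product of two such spaces has a universally measurable selection over its projection.

**(F3) Radon–Nikodým property** (Benyamini and Lindenstrauss, 2000, Chapter 5; Turett and Uhl, 1976). A Banach space $N$ has this property if and only if every absolutely continuous curve in $N$ is an indefinite Bochner integral. It suffices to check Lipschitz curves. If $N$ has the property, so does $L^p(\Omega;N)$ for every probability space $\Omega$ and $1<p<\infty$.

## B Proofs: Section 4

### B.1 Metric Properties

The arguments in this subsection are standard in causal transport. We include them to cover general chains.

**Lemma 2 (Gluing and Compactness).**

(a) A Markov chain $(Z_0,\dots,Z_n)$ whose consecutive pairs are triangular is a triangular family.

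(b) For countable $I$, the laws on $X^I$ with prescribed marginals $(\gamma_i)$ form a compact set. Within it, triangularity of a given finite subfamily is a closed condition, and $\mathbb E\|Z_i-Z_j\|^p$ is lower semicontinuous.

*Proof.* (a) If $|i-j|=1$ and $\chi$ is bounded and Borel, then $\mathbb E[\chi(\pi_aZ_j)\mid Z_i]$ is a function of $\pi_aZ_i$. Conditioning one step at a time, the same holds for $\mathbb E[\prod_{j>i}\chi_j(\pi_aZ_j)\mid Z_i]$, and for the product over $j<i$. The past and future are independent given $Z_i$, so it holds for the full product. This is the required conditional independence.

(b) Compactness follows from Prokhorov's theorem. The portmanteau theorem gives the lower semicontinuity, and shows that the condition $\pi_0Z_i=\pi_0Z_j$ is closed. The second factor in (2) is a fixed bounded Borel function of $Z_i$. Approximating it in $L^1(\gamma_i)$ by bounded continuous functions expresses the left side of (2) as a uniform limit of continuous functionals of the law. ∎

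*Proof of Proposition 1.* Take $Z_0\sim\eta$ and $Z_1\sim\nu$ conditionally independent given a common value of $\pi_0$. They remain conditionally independent given $\pi_aZ_0$, and also given $\pi_aZ_1$. So $\Pi_A(\eta,\nu)$ is nonempty, and its elements have finite cost by the moment assumption. Lemma 2(b) gives (a).

In (b), symmetry and $W_p\le W_p^A$ are immediate, and the diagonal coupling is triangular. The triangle inequality follows from Lemma 2(a) and Minkowski's inequality.

For (c), let $L$ be the supremum, so that $L\le W_p^A(\eta,\nu)$. The couplings in $\Pi_{B\cup\{0\}}(\eta,\nu)$ of cost at most $L^p$ form a nonempty compact set, which decreases as $B$ grows. These sets have a common element, and it belongs to $\Pi_A(\eta,\nu)$. ∎

### B.2 Almost Shortest Curves

We first store a random sequence in one moving real coordinate.

**Lemma 3 (Scalar Encoding).** Let $\alpha_0,\alpha_1$ be real random variables, and put $\alpha_t=(1-t)\alpha_0+t\alpha_1$. Let $\xi\in\{0,1\}^{\mathbb N}$ have an atomless law, and let $\delta>0$. There is a $\delta$-Lipschitz function $u$ on $[0,1]$, depending measurably on $(\alpha_0,\alpha_1,\xi)$, with $u(0)=u(1)=0$ and
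$$\sigma(\xi)\subseteq\sigma(\alpha_t+u(t))\qquad\text{for every }0<t<1.$$

*Proof.* Number the finite binary words by distinct positive integers $n(w)$, and set
$$\Gamma(z)=\sum_{w\text{ a prefix of }z}4^{-n(w)}\in[0,1],\qquad z\in\{0,1\}^{\mathbb N}.$$
A sum $\sum_nd_n4^{-n}$ with $d_n\in\{-1,0,1\}$ determines its digits, because $2\sum_{k>n}4^{-k}<4^{-n}$. In particular $\Gamma$ is injective. If $z\ne z'$, the positive digits of $\Gamma(z)-\Gamma(z')$ mark infinitely many prefixes of $z$ and no other words. So this difference determines $z$.

Choose strictly increasing times $(t_k)_{k\in\mathbb Z}$ in $(0,1)$ with limits $0$ and $1$. Put $h_k=\frac\delta2\min(t_k-t_{k-1},t_{k+1}-t_k)$. Define $q(t_k)=h_k\lfloor\alpha_{t_k}/h_k\rfloor$ and interpolate linearly. Then $q(t)-\alpha_t$ is $\delta/2$-Lipschitz and tends to zero at both endpoints. For each $t\in(0,1)$, the variable $q(t)$ lies in a deterministic countable set $Q_t$. Set
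$$u(t)=q(t)-\alpha_t+c_t\Gamma(\xi),\qquad c_t=\tfrac\delta2\,t(1-t).$$

Fix $t\in(0,1)$. Let $C$ be the set of $z$ such that $c_t(\Gamma(z)-\Gamma(z'))\in Q_t-Q_t$ for some $z'\ne z$. By the first paragraph $C$ is countable, so $\xi\notin C$ almost surely. The map $(q,z)\mapsto q+c_t\Gamma(z)$ is injective on $Q_t\times C^c$. By (F2), $\xi$ is almost surely a Borel function of $q(t)+c_t\Gamma(\xi)=\alpha_t+u(t)$. ∎

Next we find coordinates in which to store the information. Call $a\in A_+$ a *jump* if $N_{a-}:=\bigcap_{b<a}N_b$ differs from $N_a$. The set $J$ of jumps is countable. Indeed, for each jump $a$ some member of a countable base meets $N_{a-}$ and misses $N_a$, and $a$ is the first stage whose subspace misses that member.

Fix a countable dense subset $S$ of $A_+$. If $a\in A_+\setminus J$, the stages below $a$ have no largest element, so each of them lies below an element of $S\cap(0,a)$. The maps $\pi_b$ with $b\in S\cap(0,a)$ therefore separate the points of $X/N_a$, and (F2) gives
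$$\sigma(\pi_a)=\sigma(\pi_b:b\in S,\ b<a). \tag{4}$$

A *window* is a pair $b<b'$ in $S$ with $(b,b']\cap J=\varnothing$. Since $b'$ is not a jump, infinitely many stages lie between $b$ and $b'$. Hence $N_b/N_{b'}$ is infinite-dimensional.

Create one *slot* for each jump and countably infinitely many for each window, and number all slots by $i=1,2,\dots$. Put $(M_i,K_i)=(N_{a-},N_a)$ for the slot of a jump $a$, and $(M_i,K_i)=(N_b,N_{b'})$ for a slot of a window $(b,b')$.

**Lemma 4 (Storage Coordinates).** Given random elements $Z_0,Z_1$ of $X$, there are $e_i\in M_i$ and $\ell_i\in X^*$ such that $\|e_i\|\le1$, $\ell_i$ vanishes on $K_i$, and $\ell_i(e_j)=\delta_{ij}$. They can be chosen so that every window slot satisfies
$$\Pr\big(|\ell_i(Z_0)|+|\ell_i(Z_1)|>4^{-i}\big)\le2^{-i}. \tag{5}$$

*Proof.* Suppose that the pairs with $j<i$ have been chosen.

*Slot of a jump $a$.* Choose $e\in N_{a-}$ and $\ell\in X^*$ vanishing on $N_a$ with $\ell(e)=1$. Put
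$$e'=e-\sum_{j<i}\ell_j(e)e_j,\qquad \ell'=\ell-\sum_{j<i}\ell(e_j)\ell_j .$$
Then $\ell_j(e')=\ell'(e_j)=0$ for $j<i$. Since $a\notin(b,b']$ for every window, each $j<i$ satisfies either $K_j\supseteq N_{a-}$ or $M_j\subseteq N_a$. In the first case $\ell_j(e)=0$, and in the second $\ell(e_j)=0$. Consequently $e'-e\in N_a$, the functional $\ell'$ vanishes on $N_a$, and $\ell'(e')=\ell(e')=1$. Take $e_i=e'/\|e'\|$ and $\ell_i=\|e'\|\ell'$.

*Slot of a window $(b,b')$.* The operator $\pi_{b'}$ is not compact on $N_b$. It is therefore not compact on the subspace $M=N_b\cap\bigcap_{j<i}\ker\ell_j$, which has finite codimension in $N_b$. A bounded set that lies arbitrarily close to finite-dimensional subspaces is totally bounded. So there is $\tau>0$ such that, for every finite-dimensional $H\subseteq X/N_{b'}$, some $e$ in the unit ball of $M$ has $\operatorname{dist}(\pi_{b'}e,H)>\tau$.

By separability, we can choose a finite-dimensional $H$ that contains $\pi_{b'}e_j$ for all $j<i$ and satisfies
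$$\Pr\big(\operatorname{dist}(\pi_{b'}Z_0,H)+\operatorname{dist}(\pi_{b'}Z_1,H)>\tau4^{-i}\big)\le2^{-i}.$$
Let $e_i$ be a corresponding vector $e$. The Hahn–Banach theorem gives a functional on $X/N_{b'}$ of norm at most $1/\tau$ that vanishes on $H$ and equals $1$ at $\pi_{b'}e_i$. Its composition with $\pi_{b'}$ is the required $\ell_i$. ∎

**Lemma 5 (Encoding a Filtration along a Path).** Let $Z_0,Z_1$ be random elements of $X$. Let $(\theta_j)_{j\in J}$ be independent uniform variables on $[0,1]$, independent of $(Z_0,Z_1)$. Define a filtration by one of the two rules
$$\text{(I)}\ \ \mathcal G_a=\sigma(\pi_aZ_0,\pi_aZ_1,(\theta_j)_{j\le a}),\qquad\text{(II)}\ \ \mathcal G_a=\sigma(Z_0,Z_1,(\theta_j)_{j\le a}).$$
For every $\varepsilon>0$ there is an $N_0$-valued process $R_t=\int_0^t\dot R_s\,ds$, with $\|\dot R_t\|\le\varepsilon$ and $R_1=0$, such that $Z_t=(1-t)Z_0+tZ_1+R_t$ satisfies
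$$\sigma(\pi_aZ_t)=\mathcal G_a\qquad\text{for all }a\in A_+\text{ and }0<t<1.$$

*Proof.* Each $\mathcal G_a$ is countably generated, so $\mathcal G_a=\sigma(\xi_a)$ for some $\xi_a\in\{0,1\}^{\mathbb N}$. If $a\in J$, the law of $\xi_a$ is atomless because $\theta_a$ is a function of $\xi_a$.

Take $e_i,\ell_i$ from Lemma 4. For the slot of a jump $a$, let $u_i$ be given by Lemma 3 applied to $\ell_i(Z_0)$, $\ell_i(Z_1)$, $\xi_a$ and $\delta=\varepsilon2^{-i}$. This function is $\mathcal G_a$-measurable. For a slot of a window $(b,b')$, put $u_i(t)=\varepsilon2^{-i}t(1-t)\Gamma(\xi_b)$. Then $R_t=\sum_iu_i(t)e_i$ has the required bound and endpoint values.

**Step one: $\pi_aZ_t$ is $\mathcal G_a$-measurable.** For the slot of a jump $j$, we have $\pi_ae_i=0$ if $a<j$, and $u_i$ is $\mathcal G_a$-measurable otherwise. For a slot of a window $(b,b')$, we have $\pi_ae_i=0$ if $a\le b$, and $u_i$ is $\mathcal G_a$-measurable otherwise. So every term of $\pi_aZ_t$ is measurable.

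**Step two: $\mathcal G_a\subseteq\sigma(\pi_aZ_t)$.** By biorthogonality,
$$\ell_i(Z_t)=(1-t)\ell_i(Z_0)+t\ell_i(Z_1)+u_i(t).$$
If $i$ is the slot of a jump $a$, the left side is a function of $\pi_aZ_t$. Lemma 3 then proves the inclusion for $a$.

Along the slots of a window $(b,b')$, the bound (5) and the Borel–Cantelli lemma give
$$2^i\ell_i(Z_t)\longrightarrow\varepsilon\,t(1-t)\Gamma(\xi_b)\qquad\text{almost surely.}$$
Hence $\mathcal G_b\subseteq\sigma(\pi_{b'}Z_t)$.

Finally, let $a\in A_+\setminus J$. For $b\in S\cap(0,a)$, choose $b'\in S\cap(b,a)$. Either $(b,b')$ is a window or $(b,b']$ contains a jump. In both cases the preceding paragraphs give $\mathcal G_b\subseteq\sigma(\pi_aZ_t)$. By (4) and the definition of the filtration, these $\mathcal G_b$ generate $\mathcal G_a$. ∎

*Proof of Theorem 1.* Apply Lemma 5 with rule (I) to an optimal triangular pair $(Z_0,Z_1)$. For $0<t<1$, the variable $Z_t$ is compatible with $(\mathcal G_a)$ because $\sigma(\pi_aZ_t)=\mathcal G_a$. The endpoints are compatible because the pair is triangular and the $\theta_j$ are independent of it. Also, $\pi_0Z_t$ is constant in $t$. Thus every pair $(Z_s,Z_t)$ is triangular. The laws $\gamma_t$ of $Z_t$ satisfy
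$$W_p^A(\gamma_s,\gamma_t)\le\|Z_t-Z_s\|_{L^p}\le|t-s|\big(\|Z_1-Z_0\|_{L^p}+\varepsilon\big).\qquad∎$$

## C Proofs: Section 5

### C.1 Continuity Equation

*Proof of Lemma 1.* A jointly Borel $v$ is obtained by conditioning $V$ on $(t,Z_t)$ on the product space $[0,1]\times\Omega$. The norm bound is Jensen's inequality. Equation (3) for cylinder functions follows by taking expectations in the chain rule.

Let $(\mathcal G_a)$ be the filtration. If $Z_t$ is compatible with it, then
$$\mathbb E[G\mid Z_t]=\mathbb E[G\mid\pi_aZ_t]\qquad\text{for all integrable }\mathcal G_a\text{-measurable }G. \tag{6}$$
For almost every $t$, the variable $\pi_aV_t$ is an almost sure limit of difference quotients of $\pi_aZ$, so it is $\mathcal G_a$-measurable. By (6), $\pi_av_t(x)=\int\pi_av_t\,d\gamma_t^{a,x}$ almost everywhere. Since also $\pi_0v=0$, the field is triangular. This proves (a).

For (b), put $F_t=f[\gamma_t](Z_t)$. We show by induction on $f$ that some $\dot F\in L^1([0,1];L^1(\Omega))$ satisfies
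$$F_t=F_0+\int_0^t\dot F_s\,ds\ \text{ for all }t,\qquad \mathbb E[\dot F_t\mid Z_t]=Df[\gamma_t,v_t](Z_t)\ \text{ for a.e. }t.$$
Taking expectations then gives (3).

For cylinder functions this is the chain rule. For a product, choose versions of the two bounded factors with absolutely continuous paths and apply the Leibniz rule. The second identity is preserved because each factor is a function of $Z_t$.

For $\mathsf E_af$, compatibility gives $(\mathsf E_af)[\gamma_t](Z_t)=\mathbb E[F_t\mid\mathcal G_a]$ for every $t\in[0,1]$. This conditional expectation is a bounded operator on $L^1(\Omega)$ that does not depend on $t$. The derivative is therefore $\mathbb E[\dot F_t\mid\mathcal G_a]$. By (6) and the tower property,
$$\mathbb E\big[\mathbb E[\dot F_t\mid\mathcal G_a]\,\big|\,Z_t\big]=\mathbb E[\dot F_t\mid\pi_aZ_t]=\mathbb E\big[Df[\gamma_t,v_t](Z_t)\,\big|\,\pi_aZ_t\big].$$
The last term is $D(\mathsf E_af)[\gamma_t,v_t](Z_t)$. ∎

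**Lemma 6 (Continuity and Locality of Expressions).**

(a) For each expression $f$ there is $C_f$ such that $|\langle f\rangle_\eta-\langle f\rangle_\nu|\le C_fW_1^A(\eta,\nu)$ for all $\eta,\nu\in\mathcal P_1^\mu(X)$.

(b) Let $a\in A$, let $B$ be a finite set of stages larger than $a$, and let $f$ involve only stages in $B$. Let $\gamma\in\mathcal P(X)$ and $v\in L^1(\gamma;X)$. For $\gamma$-almost every $x$, the measure $m=\gamma^{a,x}$ satisfies $m^{b,z}=\gamma^{b,z}$ for all $b\in B$ and $m$-almost every $z$. Moreover,
$$\langle f\rangle_m=\int f[\gamma]\,dm,\qquad\langle Df\rangle_{m,v}=\int Df[\gamma,v]\,dm .$$

*Proof.* (a) For a triangular pair, induction on $f$ gives $\mathbb E|f[\eta](Z_0)-f[\nu](Z_1)|\le C_f\,\mathbb E\|Z_0-Z_1\|$. Indeed, cylinder functions are Lipschitz, all factors are bounded, and $\mathsf E_a$ acts on both terms as conditional expectation given the same $\sigma$-algebra $\mathcal G_a$.

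(b) For bounded Borel $\chi,\varphi$, the function $z\mapsto\chi(\pi_bz)(\varphi(z)-\int\varphi\,d\gamma^{b,z})$ has zero conditional mean given $\pi_b$, and hence given $\pi_a$. Its integral against $m$ therefore vanishes for almost every $x$. Using countably many $\chi,\varphi$, we see that $\gamma^{b,\cdot}$ is a disintegration of $m$. This proves the first assertion. Induction on $f$ now gives $f[m]=f[\gamma]$ and $Df[m,v]=Df[\gamma,v]$, both $m$-almost everywhere. ∎

### C.2 Absolutely Continuous Curves

*Proof of Theorem 2.* **Step one: particles at rational times.** Let $I=\mathbb Q\cap[0,1]$. For finite $I'\subset I$, consider the laws on $X^I$ with marginals $\gamma_t$ under which $(Z_t)_{t\in I'}$ is triangular and
$$\|Z_t-Z_s\|_{L^p}\le\int_s^t|\gamma'|(r)\,dr \tag{7}$$
for $s<t$ in $I'$. Gluing optimal couplings by Lemma 2(a) shows that this set is nonempty. It is compact by Lemma 2(b), and it decreases as $I'$ grows. Choose a law in all of these sets. By a monotone class argument, each $Z_t$ with $t\in I$ is compatible with $\mathcal G_a=\sigma(\pi_aZ_s:s\in I)$.

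**Step two: all times.** Extend $Z_t$ to $[0,1]$ by continuity in $L^p$. Then (7) persists, $Z_t$ has law $\gamma_t$, $\pi_0Z_t=\pi_0Z_0$, and $\pi_aZ_t$ is $\mathcal G_a$-measurable. For a cylinder function $\varphi$ and $t\in I$,
$$\big\|\mathbb E[\varphi(Z_t)\mid\pi_aZ_t]\big\|_{L^2}^2=\big\|\mathbb E[\varphi(Z_t)\mid\mathcal G_a]\big\|_{L^2}^2 .$$
The right side is continuous in $t$. The left side equals $\langle(\mathsf E_a\varphi)^2\rangle_{\gamma_t}$, which is continuous by Lemma 6(a). So the equality holds for all $t$. The first conditional expectation is an orthogonal projection of the second, so the two coincide. Cylinder functions form an algebra that generates the Borel sets, and hence every $Z_t$ is compatible with $(\mathcal G_a)$.

**Step three: the velocity.** The curve $Z_t-Z_0$ is absolutely continuous in $L^p(\Omega;N_0)$. By (F3) it equals $\int_0^tV_s\,ds$, and (7) gives $\|V_t\|_{L^p}\le|\gamma'|(t)$ for almost every $t$. Choose a jointly measurable version of $V$ and apply Lemma 1. ∎

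For the converse we use the following form of (F1).

**Lemma 7 (Superposition in Borel Coordinates).** Let $M$ be a Polish space, and let $g=(g_j):M\to[-1,1]^{\mathbb N}$ be Borel and injective. Let $(\rho_t)$ be a Borel family in $\mathcal P(M)$, and let $h_j$ be Borel functions on $[0,1]\times M$, integrable against $d\rho_t\,dt$. Let $T\subseteq[0,1]$ have full measure and contain $0$ and $1$. Suppose that for all monomials $\Psi$ and all $t\in T$,
$$\int\Psi(g)\,d\rho_t-\int\Psi(g)\,d\rho_0=\int_0^t\!\!\int\sum_j\partial_j\Psi(g)\,h_j(s,\cdot)\,d\rho_s\,ds. \tag{8}$$
Then there is a jointly Borel $M$-valued process $(\zeta_t)$ on a Polish probability space with $\zeta_t\sim\rho_t$ for $t\in T$. Almost surely, for $t=1$ and for almost every $t$, it satisfies
$$g_j(\zeta_t)=g_j(\zeta_0)+\int_0^th_j(s,\zeta_s)\,ds\qquad\text{for all }j. \tag{9}$$

*Proof.* By (F2), $g$ has a Borel left inverse $G:\mathbb R^{\mathbb N}\to M$. By (8), each moment of $g_\#\rho_t$ is uniformly continuous on $T$. The cube is compact, so $(g_\#\rho_t)_{t\in T}$ extends to a narrowly continuous curve $(\hat\rho_t)_{t\in[0,1]}$. Polynomials are dense in $C^1([-1,1]^d)$, so (F1) applies with $k_j(t,w)=h_j(t,G(w))$.

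Put $\zeta_t=G(w(t))$. For each $t\in T$ we have $w(t)\in g(M)$ almost surely, and then $g(\zeta_t)=w(t)$. Fubini's theorem gives (9). ∎

We now set up the induction over stages. Fix a Borel field $v$ and a Borel probability density $\lambda>0$ on $[0,1]$. Let $c(x)=\|x\|^p$ on $N_0$ and $c(x)=+\infty$ elsewhere. Choose a sequence $(l_j)\subset X^*$ that separates points, and put $\varphi_j=\tanh l_j$. By (F2), the integrals of monomials in the $\varphi_j$ determine a measure on $X$.

For finite $B\subseteq A_+$, let $\mathcal T_B$ be the countable set of expressions generated from the $\varphi_j$ by products and by $\mathsf E_b$, $b\in B$. Their values lie in $[-1,1]$. Call a Borel family $(\gamma_t)\subset\mathcal P(X)$ a *$B$-solution* if $\int_0^1\|v_t\|_{L^1(\gamma_t)}dt<\infty$ and (3) holds for all $f\in\mathcal T_B$, at $t=1$ and at almost every $t$. No continuity in $t$ is assumed.

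**Lemma 8 (Finitely Many Stages).** For every $B$-solution, there are $Z_0\sim\gamma_0$ and $Z_1\sim\gamma_1$ that satisfy (2) at all stages in $B$ and
$$\mathbb E\,c(Z_1-Z_0)\le\mathcal C(\gamma):=\int_0^1\lambda(t)^{1-p}\int c(v_t)\,d\gamma_t\,dt .$$

*Proof.* We use induction on the size of $B$.

**Step one: $B=\varnothing$.** Apply Lemma 7 with $M=X$, $\rho_t=\gamma_t$, $g_j=\varphi_j$ and $h_j=(1-\varphi_j^2)\,l_j(v)$. Almost surely, $t\mapsto v_t(\zeta_t)$ is Bochner integrable. The right side $w_j(t)$ of (9) stays in $[-1,1]$ and solves $\dot w_j=(1-w_j^2)\,l_j(v_t(\zeta_t))$. Uniqueness for this equation, which follows from Grönwall's inequality, gives
$$w_j(t)=\tanh l_j\Big(\zeta_0+\int_0^tv_s(\zeta_s)\,ds\Big).$$
Taking $t=1$ for all $j$ yields $\zeta_1-\zeta_0=\int_0^1v_t(\zeta_t)\,dt$. Since $N_0$ is a closed subspace, Jensen's inequality for the density $\lambda$ gives $c(\zeta_1-\zeta_0)\le\int_0^1\lambda^{1-p}c(v_t(\zeta_t))\,dt$. Take $Z_i=\zeta_i$ and integrate.

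**Step two: trajectories of conditional laws.** Let $a=\min B$ and $B'=B\setminus\{a\}$. Take $M=\mathcal P(X)$, and let $\rho_t$ be the law of $\gamma_t^{a,x}$ for $x\sim\gamma_t$. Use the coordinates
$$g_f(m)=\langle f\rangle_m,\qquad h_f(t,m)=\langle Df\rangle_{m,v_t},\qquad f\in\mathcal T_{B'}.$$
The map $g$ is injective, and $\int|h_f(t,\cdot)|\,d\rho_t\le C_f\|v_t\|_{L^1(\gamma_t)}$. Lemma 6(b) gives, for $\gamma_t$-almost every $x$,
$$g_f(\gamma_t^{a,x})=(\mathsf E_af)[\gamma_t](x),\qquad h_f(t,\gamma_t^{a,x})=D(\mathsf E_af)[\gamma_t,v_t](x).$$
The first identity holds for every $t$, and the second for almost every $t$. Thus (8) for the monomial $g_{f_1}\cdots g_{f_k}$ is exactly (3) for the expression $(\mathsf E_af_1)\cdots(\mathsf E_af_k)\in\mathcal T_B$.

Lemma 7 now provides random measures $\zeta_t(\omega)$ whose mean is $\gamma_t$ for $t\in T$. By Tonelli's theorem, $\int_0^1\|v_t\|_{L^1(\zeta_t)}dt$ is almost surely finite and $\mathbb E\,\mathcal C(\zeta)=\mathcal C(\gamma)$. By (9), the family $(\zeta_t(\omega))$ is a $B'$-solution for almost every $\omega$.

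**Step three: mixing.** For almost every $\omega$, the induction hypothesis gives a coupling $\kappa$ of $\zeta_0(\omega)$ and $\zeta_1(\omega)$ that satisfies (2) on $B'$ and has cost at most $\mathcal C(\zeta(\omega))$. These are countably many Borel conditions on $(\omega,\kappa)$, because our disintegrations are jointly Borel. By (F2), we can select such couplings $\kappa_\omega$ measurably outside a null set. Draw $\omega$, and then draw $(Z_0,Z_1)\sim\kappa_\omega$. This pair has the required marginals and cost bound.

It remains to check (2). For $i=0,1$, the measure $\zeta_i$ has law $\rho_i$, and $Z_i$ is drawn from $\zeta_i$. So $\zeta_i$ is concentrated on one fiber of $\pi_a$, the variable $\pi_aZ_i$ is a function of $\omega$, and $\zeta_i=\gamma_i^{a,Z_i}$. The conditional law of $Z_i$ given $(\omega,\pi_aZ_0,\pi_aZ_1)$ is therefore $\gamma_i^{a,Z_i}$.

For $b\in B'$, the conditional law of $Z_i$ given $(\omega,\pi_bZ_0,\pi_bZ_1)$ is $\zeta_i^{b,Z_i}$, by the choice of $\kappa_\omega$. This equals $\gamma_i^{b,Z_i}$ by Lemma 6(b). Hence (2) holds at every stage in $B$. ∎

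*Proof of Theorem 3.* Fix $\delta>0$. Put $L=\int_0^1(\|v_t\|_{L^p(\gamma_t)}+\delta)\,dt$, and take $\lambda(t)=(\|v_t\|_{L^p(\gamma_t)}+\delta)/L$ for almost every $t$. Since $v\in N_0$ almost everywhere, $\mathcal C(\gamma)\le L^p$.

For any finite $B\subseteq A_+$, the pair from Lemma 8 has finite cost, so $\pi_0Z_0=\pi_0Z_1$. Hence $\gamma_1\in\mathcal P_p^\mu(X)$ and $W_p^{B\cup\{0\}}(\gamma_0,\gamma_1)\le L$. Apply Proposition 1(c) and let $\delta\to0$. This proves the claim on $[0,1]$. Equation (3) is preserved under restriction and affine rescaling of time, so the same argument applies to $[0,t]$ and then to $[s,t]$. ∎

*Proof of Theorem 4.* By Theorem 3 and Jensen's inequality, every admissible pair has energy at least $W_p^A(\eta,\nu)^p$.

Conversely, the process in the proof of Theorem 1 satisfies the hypotheses of Lemma 1(b), with $V_t=Z_1-Z_0+\dot R_t$. It yields an admissible pair of energy at most $(W_p^A(\eta,\nu)+\varepsilon)^p$. This proves the formula.

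If $A=\{0\}$, compatibility is an empty condition. We may then take $R=0$, and the infimum is attained.

In the example of colliding fibers, a minimizer would satisfy $\int_0^1\|v_t\|^p_{L^p(\gamma_t)}dt=1\le\int_0^1\|v_t\|_{L^p(\gamma_t)}dt$. Since $p>1$, this forces $\|v_t\|_{L^p(\gamma_t)}=1$ almost everywhere. By Theorem 3, $\gamma_{1/2}$ would be a midpoint, and none exists. ∎

## D Proofs: Section 6

*Proof of Theorem 5.* **Part (a).** A distributional solution with triangular velocity is admissible for the chain $\{0\}$. Theorem 4 for that chain gives the lower bound.

For the upper bound, let $(Z_0,Z_1)$ be optimal for $W_p^{\{0\}}$. Apply Lemma 5 to the full chain with rule (II). All $Z_t$ with $0<t<1$ are compatible with the resulting filtration. Lemma 1(a) gives a distributional solution with triangular velocity and energy at most $(W_p^{\{0\}}(\eta,\nu)+\varepsilon)^p$.

**Part (b).** We first build finite examples of the type used by Hoover and Keisler (1984) and Bartl et al. (2021, Section 7). A *model* is a finite probability space with a random bit $\beta$ and a filtration $\mathcal G_1\subseteq\dots\subseteq\mathcal G_n$. A *bit expression* is built from functions of $\beta$ by products and the operations $\mathsf E_k=\mathbb E[\,\cdot\mid\mathcal G_k]$.

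We claim that for each $r\ge0$ there are two models, with the same number of stages, such that all bit expressions of rank less than $r$ have equal means, while some bit expression $f$ does not. For $r=0$, take the constant bits $0$ and $1$.

Given two such models for $r$, select one of them by a fair coin, and prepend two stages at which nothing but the coin can be revealed. Reveal the coin at stage $1$ in the first new model, and at stage $2$ in the second.

In the first new model, an expression of rank less than $r$ reduces, on both outcomes of the coin, to one and the same old expression of no larger rank. This follows by induction on the expression, since $\mathsf E_1$ and $\mathsf E_2$ produce its mean in the selected old model, and the two means agree. The conditional mean of such an expression given the coin is therefore constant.

The new models differ only in $\mathsf E_1$. A second induction thus shows that all expressions of rank at most $r$ take the same values in both. On the other hand, with the stages of $f$ shifted by two, $(\mathsf E_1f)^2$ has different means by strict convexity of the square. This proves the claim.

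Now take two models that agree up to rank $r$ and are separated by a bit expression $f_*$. Choose vectors $\xi,\xi'\in[0,1]^n$ whose $k$th coordinates generate $\mathcal G_k$ in the respective models. The two bits have the same law, so we may couple the models with a common bit $\beta$. Let $y$ be independent of both and uniform on $(0,1)$.

On $X=\mathbb R\times\mathbb R^n\times\mathbb R$, let stage $k\in\{0,\dots,n\}$ observe the first $k+1$ coordinates. For $\delta>0$, let $\gamma_t$ be the law of
$$Z_t=\big(y,\ \delta(y-t)^+\xi+\delta(t-y)^+\xi',\ \beta\big).$$
This process follows the field $v_t(y,z,\beta)=(0,z/(t-y),0)$, which we set to zero at $t=y$. The field is triangular, and its norm is at most $\delta\sqrt n$ almost everywhere with respect to $d\gamma_t\,dt$.

Fix $y$, and let $\gamma_t^y$ be the conditional law of $Z_t$. On each side of $t=y$, the $\sigma$-algebras $\sigma(\pi_kZ_t)$ do not depend on $t$. So Lemma 1(b) applies on every compact time interval that avoids $y$.

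As $t\to y$ from either side, $\langle f\rangle_{\gamma_t^y}$ converges to the mean of a bit expression in the corresponding model. That expression is obtained from $f$ by replacing each cylinder function $\varphi$ with $\varphi(y,0,\cdot)$. If $f$ has rank at most $r$, the two limits agree, and (3) holds for $(\gamma_t^y)$ at all $t\ne y$. Integrating in $y$ and using Lemma 6(b) with $a=0$, we obtain (3) for $(\gamma_t)$ at every $t$.

Finally, regard $f_*$ as an expression in the last coordinate. The difference $\langle f_*\rangle_{\gamma_0}-\langle f_*\rangle_{\gamma_1}$ is nonzero and independent of $\delta$. Lemma 6(a) bounds $W_1^A(\gamma_0,\gamma_1)$ below by a positive constant independent of $\delta$. ∎

*Proof of Proposition 2.* Let $p=1$, choose $e\in N_0\setminus\{0\}$, and put $\gamma_t=(1-t)\delta_0+t\delta_e$. Each $\pi_a$ is either constant or injective on $\{0,e\}$. So all couplings of these measures are triangular, and $W_1^A(\gamma_s,\gamma_t)=|t-s|\,\|e\|$. Choose a cylinder function with different values and zero differentials at $0$ and $e$. It violates (3) for every $v$.

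Suppose instead that $N_0$ lacks the Radon–Nikodým property. By (F3), some Lipschitz curve $x_t$ in $N_0$ is not an indefinite Bochner integral. The curve $\gamma_t=\delta_{x_t}$ is Lipschitz for $W_p^A$. Suppose it solved (3) with a triangular field $v$. For $\ell\in X^*$, test with a cylinder function that equals $\ell$ near the range of $x$. This gives $\ell(x_t-x_0)=\int_0^t\ell(v_s(x_s))\,ds$. Hence $x_t-x_0=\int_0^tv_s(x_s)\,ds$, a contradiction. ∎
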